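# A Short Proof of the Regret Bound for Risk-Averse Explore-Then-Commit Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the main theorem of Yekkehkhany, Arian, Hajiesmaili, and Nagi on risk-averse explore-then-commit bandits. The theorem bounds the number of experiments needed to find an arm whose chance of paying the most over $M$ exploitations is close to the best possible. We observe that, on the event that a poor arm scores at least as well as the best arm, symmetry gives it a nonnegative expected lead in every single comparison. Bernoulli's inequality and a two-line computation then show that this event is exponentially unlikely. One argument covers every $M$, independent and dependent arms, and ties. It recovers the original constants and invokes no concentration inequality.

## I. Introduction

In an explore-then-commit bandit problem, a player samples $K$ arms and then settles on one of them. Yekkehkhany et al. [1] consider a player who will exploit the chosen arm only $M$ times and who wants the arm most likely to give the largest total reward. Their algorithms, OTE-MAB for $M=1$ and FTE-MAB for general $M$, estimate each arm's winning probability from $N$ observations per arm and select the largest estimate. Their main theorem states that if

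$$\left\lfloor \frac NM\right\rfloor\ \ge\ \frac{2\ln(2K/\epsilon_r)}{\delta^2},\tag{1}$$

then the chance of selecting an arm whose winning probability is $\delta$ or more below the best is at most $\epsilon_r$. The difficulty is that the estimates reuse each observation many times, so they are averages of dependent terms.

**Contributions:** We prove this theorem at full strength without constructing confidence intervals for the estimates. The dependence is handled by one first-moment identity, Equation (4). The rest is algebra with powers of $1+\delta$, with no Taylor estimate and no parameter to optimize. The contribution is the proof, since the bound itself also follows from Hoeffding's theory of U-statistics [2].

**Organization of the Paper:** Section II reviews earlier proofs and the ideas we borrow. Section III defines the regret and illustrates the difficulty. Section IV contains the algorithms, the theorems, and the proof. Section V compares the proof with the classical one, and Section VI concludes.

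## II. Related Work

Selecting the most probable winner goes back to Bechhofer et al. [3]. For $M=1$ and independent arms, Miller et al. [4] proposed comparing all combinations of one observation per arm. Yekkehkhany et al. [1] treated general $M$ and stated the guarantee (1). A later article [5], whose proofs we have not examined, adds a cost of experimentation.

The proof in [1] applies Hoeffding's inequality to each way of grouping the data into independent comparisons, and then transfers the confidence interval to the average over groupings. This transfer needs a further argument, as Example 1 shows. Hoeffding [2, Sec. 5] provides one: he writes a U-statistic as an average over permutations and applies Jensen's inequality to its moment generating function. Pitcan [6] gives a modern account. Followed by a union bound, this is the simplest complete proof of the theorem that we know of, and it is our benchmark. Wang et al. [7] and Ai et al. [8] refine such inequalities, using fractional matchings to replace $\lfloor N/M\rfloor$ by $N/M$.

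Our ingredients have the following precedents.

- Disjoint blocks, the factorization of an exponential moment, and the bound of an exponential by its chord all appear in [2].
- The base $1+\delta$ is familiar from the multiplicative Chernoff bound [9, Ch. 4].
- Comparing each poor arm directly with the best arm is standard for explore-then-commit policies [10, Ch. 6].
- Equation (4) reflects the classical fact that a U-statistic is the conditional mean of any one of its terms given the unordered sample [11, Ch. 5].
- Bounding the probability of an event through the behavior of the sample on that event is an idea used by Csiszár [12] and Massart [13, Ch. 2].

We claim only the way these are combined and shortened here. No result from these works is assumed in the proof.

## III. Problem Statement

Let $\boldsymbol R=(R_1,\dots,R_K)$ be the random reward vector of $K\ge2$ arms. Its distribution is arbitrary, and the arms are called independent if its coordinates are. The player observes $N$ independent copies $(r_{1,n},\dots,r_{K,n})$, $1\le n\le N$, of $\boldsymbol R$. In particular, dependent arms are observed simultaneously, as in [1].

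Fix $1\le M\le N$, and let $(R_1^M,\dots,R_K^M)$ be the sum of $M$ independent copies of $\boldsymbol R$. The winning probability of arm $k$ is

$$p_k=P\left(R_k^M\ge R_\ell^M\text{ for all }\ell\right).$$

Let $k^*$ be an arm that maximizes $p_k$.

**Definition 1 ([1]).** For a tolerance $\delta$, written $\Delta p$ in [1], the finite-time exploitation regret of a selected arm $\hat k$ is

$$r_M(\delta)=P\left(p_{k^*}-p_{\hat k}\ge\delta\right).$$

### A. Illustrative Example

An average of estimates can lie in an interval less often than each of the estimates does.

**Example 1.** Take $M=1$, $N=2$, and two independent arms that are uniform on $[0,1]$, so that $p_1=1/2$. There are two ways to pair the observations of arm 1 with those of arm 2. For either pairing, the fraction of pairs won by arm 1 lies in $(0.3,0.7)$ with probability $1/2$. The estimate used in [1] is the average of these two fractions. Over the six equally likely interleavings of the two samples, it takes the values $0,\frac14,\frac12,\frac12,\frac34,1$. It therefore lies in $(0.3,0.7)$ with probability only $1/3$.

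The confidence intervals stated in [1] are nevertheless valid, by the argument of [2, Sec. 5]. The proof below does not need them.

## IV. Regret of One-Time and Finite-Time Exploitation

### A. The OTE-MAB Algorithm

Let $M=1$. For independent arms, OTE-MAB forms all $N^K$ vectors consisting of one observation from each arm. For dependent arms, it uses the $N$ observed vectors. It selects an arm that attains the maximum in the largest number of these vectors.

**Theorem 1 ([1, Theorem 1]).** *Let $0<\epsilon_r,\delta<1$. If $N\ge2\ln(2K/\epsilon_r)/\delta^2$, then OTE-MAB has regret $r_1(\delta)\le\epsilon_r$.*

This is the case $M=1$ of Theorem 2, which we prove directly.

### B. The FTE-MAB Algorithm

A *contest* is a tuple $T=(T_1,\dots,T_K)$ of $M$-element subsets of $\{1,\dots,N\}$. For independent arms, every such tuple is allowed. For dependent arms, we require $T_1=\dots=T_K$. Let $\mathcal T$ be the set of contests, and define

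$$W_k(T)=\mathbf 1\Big\{\sum_{n\in T_k}r_{k,n}\ge\sum_{n\in T_\ell}r_{\ell,n}\text{ for all }\ell\Big\},\qquad \hat p_k=\frac1{|\mathcal T|}\sum_{T\in\mathcal T}W_k(T).\tag{2}$$

These are the estimates in Equations (12) and (13) of [1]. In both cases the $K$ totals in a contest have the joint law of $(R_1^M,\dots,R_K^M)$, so $\mathbb E[W_k(T)]=p_k$. FTE-MAB selects an arm $\hat k$ that maximizes $\hat p_k$, with ties broken in any way.

**Theorem 2 (cf. [1, Theorem 2]).** *Let $0<\delta\le1$ and $L=\lfloor N/M\rfloor$. For independent or dependent arms, FTE-MAB satisfies*

$$r_M(\delta)\le(K-1)\left(1-\frac{\delta^2}{2}\right)^{L}.\tag{3}$$

*In particular, if $0<\epsilon_r<1$ and (1) holds, then $r_M(\delta)<\epsilon_r$.*

*Proof.* Fix an arm $k$ with $p_{k^*}-p_k\ge\delta$, and put

$$A=\{\hat p_k\ge\hat p_{k^*}\},\qquad Z(T)=W_k(T)-W_{k^*}(T).$$

Then $Z(T)\in\{-1,0,1\}$ and $\mathbb E[Z(T)]\le-\delta$.

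Consider reordering the observations, separately for each arm if the arms are independent and jointly otherwise. A reordering preserves the law of the data and leaves the estimates (2), hence $A$, unchanged. Any contest is carried to any other by some reordering. So $\mathbb E[Z(T)\mathbf 1_A]$ is the same for every $T$, and thus equals its average over $\mathcal T$:

$$\mathbb E[Z(T)\mathbf 1_A]=\mathbb E[(\hat p_k-\hat p_{k^*})\mathbf 1_A]\ge0.\tag{4}$$

Choose $L$ disjoint $M$-element subsets of $\{1,\dots,N\}$. Let $Z_j$ be $Z(T)$ for the contest in which every arm uses the $j$th subset, and let $S=Z_1+\dots+Z_L$. Then

$$P(A)\ \overset{(a)}{\le}\ \mathbb E[(1+\delta S)\mathbf 1_A]\ \overset{(b)}{\le}\ \mathbb E\big[(1+\delta)^S\big]\ \overset{(c)}{=}\ \prod_{j=1}^L\mathbb E\big[(1+\delta)^{Z_j}\big].\tag{5}$$

Here $(a)$ follows from (4). Step $(b)$ uses $(1+\delta)^S>0$ and Bernoulli's inequality $1+\delta s\le(1+\delta)^s$, which holds for all integers $s$. (For $s=-m<0$, note that $(1+\delta)^{-m}\ge(1-\delta)^m\ge1-m\delta$.) Step $(c)$ holds because the $Z_j$ use disjoint rounds of observations and are therefore independent.

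On $[-1,1]$, the convex function $z\mapsto(1+\delta)^z$ lies below its chord:

$$(1+\delta)^z\le\frac{(1+z)(1+\delta)}2+\frac{1-z}{2(1+\delta)}.$$

The right-hand side is affine and increasing in $z$, and $\mathbb E[Z_j]\le-\delta$. Hence

$$\mathbb E\big[(1+\delta)^{Z_j}\big]\le\frac{1-\delta^2}{2}+\frac12=1-\frac{\delta^2}2,\tag{6}$$

and (5) gives $P(A)\le(1-\delta^2/2)^L$.

Arm $k$ can be selected only on $A$, and there are at most $K-1$ such arms $k$. This proves (3). Under (1), the right-hand side of (3) is at most $(K-1)e^{-L\delta^2/2}\le(K-1)\epsilon_r/(2K)<\epsilon_r$. ∎

The guarantees of [1, Corollaries 1 and 2] for finding the best arm exactly follow at once.

**Corollary 1.** *Let $0<\epsilon_r<1$. Suppose that $p_{k^*}-p_k\ge\delta>0$ for every $k\ne k^*$ and that (1) holds. Then $P(\hat k\ne k^*)<\epsilon_r$.*

*Proof.* Under this hypothesis, $P(\hat k\ne k^*)=r_M(\delta)$. ∎

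**Remark 1.** The only property of the winning rule used above is that $W_k(T)$ is a fixed $\{0,1\}$-valued function of the $K$ totals. The proof therefore also covers the variant in [1, Remark 1], where a winner must reach a given constant as well.

## V. Comparison with the Classical Proof

The benchmark of Section II is shortest when Hoeffding's argument is applied directly to $\hat p_k-\hat p_{k^*}$. That version and ours are both exponential-moment arguments, and they share the disjoint blocks, the chord, and the union bound. Their remaining steps compare as follows.

| Classical proof, written out | Proof of Theorem 2 |
|---|---|
| Rewrite the statistic as an average of block means over $N!$ or $(N!)^K$ permutations. | Use one fixed set of blocks and the symmetry (4). |
| Apply Markov's inequality to an exponential of the statistic, then Jensen's inequality over the permutations. | Apply Bernoulli's inequality to the integer $S$. |
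| Prove Hoeffding's lemma by taking the logarithm of the chord bound, bounding its second derivative, and applying Taylor's theorem. | Not needed: the chord at $-\delta$ equals $1-\delta^2/2$. |
| Optimize the parameter in the exponent. | Not needed. |

The dependent statistic is never exponentiated in our proof. It enters only through (4), where only its sign on $A$ matters.

## VI. Conclusion and Future Work

The regret guarantees for OTE-MAB and FTE-MAB follow from the symmetry (4), the chain (5), and the computation (6). Like the original analysis, this proof gives the same bound for independent and dependent arms, although the algorithm uses many more contests in the independent case. It would be interesting to find an equally short argument that measures the benefit of those additional contests.
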